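# HIP-RL Revisited: A Short Proof of the Regret Bound for Preference-based Reinforcement Learning with Hallucinated Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference-based Reinforcement Learning (PbRL) replaces observed rewards with comparisons of trajectories. For continuous domains, Zhang & Ramponi (2023) introduced the algorithm HIP-RL and bounded its regret by the complexities of its dynamics and preference models. Their proof takes nine auxiliary statements, two of them imported. We give a self-contained proof consisting of one comparison of trajectories, one linear recursion and the Cauchy–Schwarz inequality. It needs no smoothness of the learned models, saves a factor of the horizon in the dynamics term, and is linear in the confidence parameters. As in the original proof, the complexities refer to the models learned during the run. We also show that the bound is false if both are read as information gains.

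## 1. Introduction

Reinforcement Learning (RL) requires a reward function, and in many control tasks it is easier to compare two behaviors than to score one. PbRL learns from such comparisons (Christiano et al., 2017). Zhang & Ramponi (2023), henceforth ZR, combine it with the optimistic planning of Curi et al. (2020). Their main result, Theorem 4.2, bounds the regret of the resulting algorithm, HIP-RL.

ZR transfer both the optimal and the learned policy to the hallucinated model. They expand each trajectory distance into state distances and bound these by an imported lemma that needs Lipschitz uncertainty estimates. They then square the resulting triple sum and add over episodes. This occupies their statements A.1–A.9 and Equations (18)–(58).

Three observations remove most of this work. First, the true dynamics are among the planner's options, so the optimal policy never has to be transferred. Second, the distance between whole trajectory prefixes obeys a one-step recursion, so it never has to be expanded. Third, the complexities are maxima over all trajectories, so the uncertainty can stay on the hallucinated trajectory where it arises.

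**Contributions** This paper contains two results:

1. We prove ZR's main theorem with a smaller bound and no auxiliary lemma (Theorem 4.2). Appendix A is the entire proof.
2. We show that the theorem cannot be strengthened to the information-gain reading of the complexities (Proposition 4.3), and prove what does hold under that reading (Proposition 4.4). The main proof uses neither proposition.

### 1.1. Related Work

**Preference-based RL** The proof of ZR is the only earlier proof of this theorem that we know. Other guarantees concern other algorithms. Pacchiano et al. (2021) and Chen et al. (2022) explore with confidence sets for the preference model. Nabail et al. (2026) plan with uncertainty bonuses for the reward, dynamics and value models. Pavlovic et al. (2026) use randomized exploration in kernel MDPs with binary feedback.

**Model-Based RL** Our tools are known, and our contribution is the shorter route through them. Comparison with an optimistic model is the argument of Auer et al. (2008). Summing confidence widths by Cauchy–Schwarz is standard (Srinivas et al., 2010). The common-noise coupling and the splitting of the one-step error come from Lemma 4 of Curi et al. (2020), the closest earlier argument. That lemma also moves the uncertainty to the true trajectory, which we avoid. Asadi et al. (2018) already bound compounding errors using the Lipschitz constant of only one of two models.

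Two other simulation arguments require hypotheses that are unavailable here. Chowdhury & Gopalan (2019) assume Lipschitz value functions, and Kakade et al. (2020) assume Gaussian noise.

## 2. Preliminaries

We use the setting of ZR and their numbering of assumptions. States lie in $\mathcal S\subseteq\mathbb R^p$, actions lie in $\mathcal A\subseteq\mathbb R^q$, and we write $z=(s,a)$. All norms are Euclidean. Each of $K$ episodes starts at $s_0$ and follows

$$s_{t+1}=f(z_t)+\omega_t,\qquad z_t=(s_t,\pi_t(s_t)),\tag{1}$$

where the noise $\omega_t$ is i.i.d. and $\pi\in\Pi$ is a deterministic, time-dependent policy. We call $\tau=(z_0,\dots,z_{H-1})\in\Gamma_H=(\mathcal S\times\mathcal A)^H$ the *rollout* of $(f,\pi)$. Rollouts of other transition functions are defined in the same way.

**Assumption 2.1.** The function $f$ is $L_f$-Lipschitz, and the coordinates of the noise are sub-Gaussian.

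**Trajectory Preference** For the latent reward $r$, set $g(\tau,\tau')=\sum_{t<H}\big(r(z_t)-r(z'_t)\big)$. In particular,

$$g(\tau,\tau)=0,\qquad g(\tau,\tau'')=g(\tau,\tau')+g(\tau',\tau'').\tag{2}$$

**Policy Preference** Set $g(\pi,\pi')=\mathbb E\,g(\tau,\tau')$, where $\tau$ and $\tau'$ are rollouts of $(f,\pi)$ and $(f,\pi')$. This is a difference of expected returns, so it does not depend on how the rollouts are coupled.

**Assumption 2.2** (Optimality)**.** Some $\pi^*\in\Pi$ satisfies $g(\pi^*,\pi)\ge0$ for every $\pi\in\Pi$.

**Objective** With $\pi_k$ the policy of episode $k$, the regret is $\mathrm{Reg}(K)=\sum_{k=1}^K\mathrm{reg}(k)$, where $\mathrm{reg}(k)=g(\pi^*,\pi_k)$.

### 2.1. Hallucinated Upper Confidence Reinforcement Learning

After $k$ episodes, the dynamics model reports a mean $\mu^f_k(z)$ and a vector of standard deviations $\sigma^f_k(z)$.

**Assumption 2.3** (Calibrated Dynamics Model)**.** There are constants $\beta_k>0$ such that, with probability at least $1-\delta$, we have $|f-\mu^f_k|\le\beta_k\sigma^f_k$ at every point, in every coordinate and for every $k\ge0$.

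Following Curi et al. (2020), the *plausible models* of episode $k$ are

$$\tilde f=\mu^f_{k-1}+\beta_{k-1}\,\sigma^f_{k-1}\odot\eta,\qquad \eta:\mathcal S\times\mathcal A\to[-1,1]^p,$$

where $\odot$ is the coordinatewise product. Calibration says exactly that $f$ is plausible. It also implies that every plausible $\tilde f$ satisfies

$$\|\tilde f(z)-f(z)\|\le2\beta_{k-1}\|\sigma^f_{k-1}(z)\|.\tag{3}$$

## 3. HIP-RL: The Algorithm of Zhang and Ramponi

HIP-RL first stores a rollout $\tau_0$ of an initial policy. In episode $k$, it executes $\pi_k$ and obtains a trajectory $\tau_k$. It then samples a stored trajectory $\tau'_k$, observes $g(\tau_k,\tau'_k)$, stores $\tau_k$ and updates both models.

**Reward Function Learning** The reward is estimated by regression on the observed preferences. After $k$ episodes, the predicted preference has mean $\mu^g_k(\tau,\tau')$ and standard deviation $\sigma^g_k(\tau,\tau')$.

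**Assumption 3.1** (Calibrated Preference Function)**.** There are constants $\alpha_k>0$ such that, with probability at least $1-\delta$, we have $|g-\mu^g_k|\le\alpha_k\sigma^g_k$ on $\Gamma_H\times\Gamma_H$ for every $k\ge0$.

Let $\hat r_k$ be the reward estimate used in episode $k$, and let $\hat g_k$ be the preference it induces. We take $\hat g_k$ to be anywhere in the band $\mu^g_{k-1}\pm\alpha_{k-1}\sigma^g_{k-1}$. This covers both the mean prediction and the upper endpoint substituted in ZR's Equation (37). Calibration then gives

$$g\le\hat g_k+2\alpha_{k-1}\sigma^g_{k-1}.\tag{4}$$

**Policy Search** As in ZR's Equation (6), the pair $(\tilde f_k,\pi_k)$ maximizes the expected $\hat r_k$-return of its rollout over all plausible models and all policies in $\Pi$. For this rule to be defined, we take for granted, as ZR do, that rollouts stay in $\Gamma_H$, expected returns are finite and the maximum is attained.

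## 4. Theoretical Guarantees

**Assumption 4.1** (Lipschitz Continuity)**.** The preference $g$ is $L_g$-Lipschitz and the policies are $L_\pi$-Lipschitz. The functions $\mu^f_k,\sigma^f_k,\mu^g_k,\sigma^g_k$ have Lipschitz constants $L_{\mu_f},L_{\sigma_f},L_{\mu_g},L_{\sigma_g}$.

The maps $s\mapsto(s,\pi_t(s))$ are then $\lambda$-Lipschitz, with $\lambda=\sqrt{1+L_\pi^2}$. Put $\beta=\max_{k<K}\beta_k$ and $\alpha=\max_{k<K}\alpha_k$. ZR's constants, maximized over episodes, are

$$\bar L_f=1+\lambda L_f+2\beta\lambda L_{\sigma_f},\qquad L_1=2\beta\lambda L_g\bar L_f^{H-1},\qquad L_2=2\alpha.$$

ZR print $\sqrt{1+L_\pi}$ for $\lambda$, because a square is dropped in their Equation (29). Appendix B shows that this correction is necessary.

Let $\mathcal E$ be the event that both models are calibrated. Like ZR in their Corollary A.6, we let $\delta$ bound the joint failure probability, so $\mathbb P(\mathcal E)\ge1-\delta$. For separately calibrated models, use $\delta/2$ for each.

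**Transition Function and Reward Function Complexity** ZR's Equations (8) and (9) define

$$I^f_K=\sup_{\xi_1,\dots,\xi_K\in\Gamma_H}\sum_{k=1}^K\sum_{z\in\xi_k}\|\sigma^f_{k-1}(z)\|^2,\qquad I^g_K=\sup_{\xi_1,\xi_1',\dots,\xi_K,\xi_K'\in\Gamma_H}\sum_{k=1}^K\sigma^g_{k-1}(\xi_k,\xi'_k)^2.\tag{5}$$

Here $\sigma^f_{k-1}$ and $\sigma^g_{k-1}$ are the functions learned during the run. ZR's proof uses this meaning: their Corollary A.9 applies (5) to rollouts of $\pi^*$, on which the models were not trained.

**Theorem 4.2.** *Suppose Assumptions 2.1, 2.2, 2.3, 3.1 and 4.1 hold. On $\mathcal E$, and hence with probability at least $1-\delta$, HIP-RL satisfies for every $K\ge1$*

$$\mathrm{Reg}(K)\le C\sqrt{KH\,I^f_K}+2\alpha\sqrt{K\,I^g_K},\qquad C=2\beta\lambda L_g(1+\lambda L_f)^{H-1}.\tag{6}$$

*Since $C\le L_1$, this implies the bound of ZR,*

$$\mathrm{Reg}(K)\le\sqrt{2K}\left[HL_1\sqrt{2H\,I^f_K}+L_2\sqrt{I^g_K}\right].\tag{7}$$

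We outline the argument here and give it in full in Appendix A.

*Proof sketch.* Insert the hallucinated rollout $\tilde\tau$ of $\pi_k$ between the true rollouts $\tau^*$ of $\pi^*$ and $\tau$ of $\pi_k$:

$$g(\tau^*,\tau)=g(\tau^*,\tilde\tau)+g(\tilde\tau,\tau).$$

By optimism, the first term is on average at most the error of the preference model. The second is at most $L_g\|\tilde\tau-\tau\|$, which a linear recursion bounds by the dynamics uncertainty along $\tilde\tau$. Cauchy–Schwarz sums both terms over episodes. □

**Gaussian Process Model** To derive a sublinear rate for Gaussian Processes (GPs) in their Theorem 4.3, ZR apply information-gain estimates to (5). Those estimates concern different quantities, which we denote by $\bar I^f_K$ and $\bar I^g_K$. They are given by (5) with each $\sigma_{k-1}$ *refitted* to the first $k-1$ entries of the sequence in the supremum, treating $\tau_0$ as given. No proof can give (7) for these quantities, because HIP-RL is greedy with respect to its reward estimate.

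**Proposition 4.3.** *There is an instance satisfying all the assumptions, with squared exponential GP models and constants independent of $K$, in which $\bar I^f_K+\bar I^g_K\le3(1+\log K)$ and $\mathrm{Reg}(K)=K$.*

The obstruction lies only in the reward term, and the usual remedy removes it. In the *optimistic variant* of HIP-RL, $\tau'_k$ is drawn before episode $k$. The pair $(\tilde f_k,\pi_k)$ then maximizes the expectation of $(\mu^g_{k-1}+\alpha_{k-1}\sigma^g_{k-1})(\tilde\tau,\tau'_k)$, where $\tilde\tau$ is its rollout.

**Proposition 4.4.** *Under the assumptions of Theorem 4.2, fix $K$ and $\delta'\in(0,1)$, and let $c=2\log(2e/\delta')$. Each of the following holds with probability at least $1-\delta-\delta'$.*

*(a) HIP-RL satisfies $\mathrm{Reg}(K)\le L_1\sqrt{cKH\bar I^f_K}+L_2\sqrt{KI^g_K}$.*

*(b) The optimistic variant satisfies $\mathrm{Reg}(K)\le L'_1\sqrt{cKH\bar I^f_K}+L_2\sqrt{cK\bar I^g_K}$, where $L_1'$ is $L_1$ with $L_g$ replaced by $L_g+2\alpha L_{\sigma_g}$.*

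Both propositions are proved in Appendix B.

## 5. Conclusion and Future Work

The regret bound of HIP-RL follows from optimism, one recursion and Cauchy–Schwarz. The proof uses neither the sub-Gaussian tails nor any of the four Lipschitz constants of the learned models. Its linear dependence on $\beta$ relies on definition (5), and the factor $\beta^H$ returns in Proposition 4.4. We leave open whether that factor can be removed for refitted complexities under general sub-Gaussian noise.

## References

Asadi, K., Misra, D., and Littman, M. L. Lipschitz continuity in model-based reinforcement learning. In *ICML*, 2018.

Auer, P., Jaksch, T., and Ortner, R. Near-optimal regret bounds for reinforcement learning. In *NeurIPS*, 2008.

Chen, X., Zhong, H., Yang, Z., Wang, Z., and Wang, L. Human-in-the-loop: Provably efficient preference-based reinforcement learning with general function approximation. *arXiv:2205.11140*, 2022.

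Chowdhury, S. R. and Gopalan, A. Online learning in kernelized Markov decision processes. In *AISTATS*, 2019.

Christiano, P. F., Leike, J., Brown, T., Martic, M., Legg, S., and Amodei, D. Deep reinforcement learning from human preferences. In *NeurIPS*, 2017.

Curi, S., Berkenkamp, F., and Krause, A. Efficient model-based reinforcement learning through optimistic policy search and planning. In *NeurIPS*, 2020.

Kakade, S., Krishnamurthy, A., Lowrey, K., Ohnishi, M., and Sun, W. Information theoretic regret bounds for online nonlinear control. In *NeurIPS*, 2020.

Nabail, M., Cheng, L. K., Wang, J., and Rhinehart, N. UBP2: Uncertainty-balanced preference planning for efficient preference-based reinforcement learning. *arXiv:2606.19328*, 2026.

Pacchiano, A., Saha, A., and Lee, J. Dueling RL: Reinforcement learning with trajectory preferences. *arXiv:2111.04850*, 2021.

Pavlovic, N., Vakili, S., and Zhao, Q. Learning kernel-based MDPs from episodic preferential feedback. *arXiv:2605.23650*, 2026.

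Srinivas, N., Krause, A., Kakade, S. M., and Seeger, M. Gaussian process optimization in the bandit setting: No regret and experimental design. In *ICML*, 2010.

Zhang, C. B. C. and Ramponi, G. HIP-RL: Hallucinated inputs for preference-based reinforcement learning in continuous domains. In *The Many Facets of Preference Learning Workshop at ICML*, 2023.

## A. Proof of Theorem 4.2

*Proof.* Fix a run in $\mathcal E$, so that all models and policies are fixed. Draw one fresh noise sequence, and let $\mathbb E$ denote expectation over it. For episode $k$, let $\tau^*$, $\tau=(z_t)$ and $\tilde\tau_k=(\tilde z_t)$ be the rollouts of $(f,\pi^*)$, $(f,\pi_k)$ and $(\tilde f_k,\pi_k)$ driven by this noise.

The planner could have chosen $(f,\pi^*)$, so $\mathbb E\,\hat g_k(\tau^*,\tilde\tau_k)\le0$. Also, $g(\tilde\tau_k,\tau)=g(\tilde\tau_k,\tau)-g(\tau,\tau)\le L_g\|\tilde\tau_k-\tau\|$. By (2) and (4),

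$$\mathrm{reg}(k)=\mathbb E\big[g(\tau^*,\tilde\tau_k)+g(\tilde\tau_k,\tau)\big]\le\mathbb E\big[2\alpha\,\sigma^g_{k-1}(\tau^*,\tilde\tau_k)+L_g\|\tilde\tau_k-\tau\|\big].\tag{8}$$

Let $D_t=\|(\tilde z_0,\dots,\tilde z_t)-(z_0,\dots,z_t)\|$. These two rollouts share their initial state, policy and noise. Hence $D_0=0$, and adding and subtracting $f(\tilde z_t)$ and using (3) gives

$$D_{t+1}\le D_t+\lambda\|\tilde f_k(\tilde z_t)-f(z_t)\|\le(1+\lambda L_f)D_t+2\beta\lambda\|\sigma^f_{k-1}(\tilde z_t)\|.\tag{9}$$

Iterating yields $L_g\|\tilde\tau_k-\tau\|=L_gD_{H-1}\le C\sum_{z\in\tilde\tau_k}\|\sigma^f_{k-1}(z)\|$. Substitute this into (8) and sum over $k$:

$$\mathrm{Reg}(K)\le\mathbb E\Big[C\sum_{k=1}^K\sum_{z\in\tilde\tau_k}\|\sigma^f_{k-1}(z)\|+2\alpha\sum_{k=1}^K\sigma^g_{k-1}(\tau^*,\tilde\tau_k)\Big].$$

The two sums have $KH$ and $K$ terms. For every value of the noise, Cauchy–Schwarz and (5) bound them by $\sqrt{KHI^f_K}$ and $\sqrt{KI^g_K}$. This proves (6). □

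*Remark.* Suppose only that $\pi_k$ is optimal for $\hat r_k$ in some plausible model $\tilde f_k$, as happens when $\eta$ is restricted to a smaller class. Insert also the rollout $\tilde\tau^*_k$ of $(\tilde f_k,\pi^*)$ in (8). It replaces $\tau^*$ inside $\sigma^g_{k-1}$ and adds the term $L_g\|\tau^*-\tilde\tau_k^*\|$, to which (9) applies. Then (6) holds with $2C$ in place of $C$, which still implies (7).

## B. Complementary Results

**Proof of Proposition 4.3** This is the classical failure of greedy bandit algorithms. Take $H=1$, $\mathcal S=\{0\}$, $\mathcal A=\{0,1\}$, $f=0$, no noise and $r(0,a)=a$. Identify policies and trajectories with actions. Both GPs use the kernel $2^{-(a-a')^2}$ and a likelihood of unit variance.

Give the dynamics GP prior mean $0$. Its posterior mean is always $f$, so it is calibrated with $\beta_k=1$. Its variance at an action observed $n$ times is at most $1/(n+1)$, so $\bar I^f_K\le2(1+\log K)$.

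Give the reward GP prior mean $-a$, and let $\hat r_k$ be its posterior mean. The modeled preference is $\theta(a-a')$, where the reward gap $\theta$ has prior $\mathcal N(-1,1)$ and true value $1$. Comparisons of equal actions carry no information. After $n$ comparisons of distinct actions, $\theta$ has mean $1-2/(n+1)$ and variance $1/(n+1)$. Thus the model is calibrated on all data with $\alpha_k=2$, and $\bar I^g_K=\sum_{n<K}1/(n+1)\le1+\log K$. All functions involved are uniformly bounded on finite sets, so Assumption 4.1 holds.

Start from the policy $a=0$. While the reward posterior equals the prior, the unique maximizer is $\pi_k=0$. Then $\tau_k=\tau'_k=0$, and the reward posterior does not change. By induction, every episode has regret $1$. The estimate has zero loss on all observed preferences, so it also solves ZR's least-squares problem. With prior mean zero, the same run occurs if ties are broken in favor of the previous policy. □

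**Proof of Proposition 4.4** We use a standard supermartingale estimate. Let $X_k\ge0$ be adapted to a filtration $(\mathcal F_k)$, with $\sum_{k\le K}X_k\le I$ for a constant $I$. Put $m_k=\mathbb E[X_k\mid\mathcal F_{k-1}]$. Then

$$\mathbb P\Big(\sum_{k\le K}m_k>cI\Big)\le\delta'/2.\tag{10}$$

The case $I=0$ is trivial, so rescale to $I=1$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb E[e^{m_k/2-X_k}\mid\mathcal F_{k-1}]\le1$. Hence $\mathbb E\exp(\sum_km_k/2)\le e$, and Markov's inequality gives (10).

Condition on $\tau_0$, and let $\mathcal F_{k-1}$ be the history before episode $k$, including $\tau'_k$ in case (b). We work on $\mathcal E$ with the rollouts of Appendix A. As in Curi et al. (2020), insert $\|\sigma^f_{k-1}(\tilde z_t)\|\le\|\sigma^f_{k-1}(z_t)\|+L_{\sigma_f}D_t$ into (9) and iterate:

$$\|\tilde\tau_k-\tau\|\le2\beta\lambda\bar L_f^{H-1}\sum_{z\in\tau}\|\sigma^f_{k-1}(z)\|.$$

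The law of $\tau$ is that of the executed trajectory $\tau_k$ given $\mathcal F_{k-1}$. The variables $X_k=\sum_{z\in\tau_k}\|\sigma^f_{k-1}(z)\|^2$ sum to at most $\bar I^f_K$ on every run. By Cauchy–Schwarz and (10), outside an event of probability at most $\delta'/2$,

$$\sum_k\mathbb E\|\tilde\tau_k-\tau\|\le2\beta\lambda\bar L_f^{H-1}\sqrt{cKH\bar I^f_K}.\tag{11}$$

For (a), sum (8), use (11) and bound the preference term as in Appendix A.

For (b), let $U=\mu^g_{k-1}+\alpha_{k-1}\sigma^g_{k-1}$, so that $g\le U\le g+2\alpha\sigma^g_{k-1}$. Since the planner could have chosen $(f,\pi^*)$,

$$\mathbb E\,g(\tau^*,\tau'_k)\le\mathbb E\,U(\tilde\tau_k,\tau'_k)\le\mathbb E\big[g(\tilde\tau_k,\tau'_k)+2\alpha\sigma^g_{k-1}(\tilde\tau_k,\tau'_k)\big].$$

Subtract $\mathbb E\,g(\tau,\tau'_k)$ and use (2) and Lipschitz continuity:

$$\mathrm{reg}(k)\le(L_g+2\alpha L_{\sigma_g})\,\mathbb E\|\tilde\tau_k-\tau\|+2\alpha\,\mathbb E\,\sigma^g_{k-1}(\tau,\tau'_k).$$

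Sum over $k$ and bound the first term by (11). For the second, apply Cauchy–Schwarz and (10) with $X_k=\sigma^g_{k-1}(\tau_k,\tau'_k)^2$ and $I=\bar I^g_K$. A union bound completes the proof. □

**The Constant $\lambda$** Take $\mathcal S=\mathcal A=\mathbb R$, $H=5$, $s_0=0$, no noise, $f(s,a)=a$ and $r(s,a)=s$. Let the reward model be exact with $\sigma^g_k=0$, and let $\mu^f_k=f$, $\sigma^f_k=1$ and $\beta_k=1$. For $M\ge3$, let $\Pi=\{s\mapsto Ms,\ s\mapsto M^3/5\}$, so that $L_\pi=M$.

The first policy has true return $0$ and optimistic return at least $M^3$, as $\eta=1$ shows. The second has true return $4M^3/5$ and optimistic return $4M^3/5+4<M^3$. Hence $\mathrm{Reg}(K)=4KM^3/5$. With $\sqrt{1+L_\pi}$ in place of $\lambda$, the right side of (7) would be $\mathcal O(KM^{5/2})$. The printed constant is therefore valid only if ZR's $\mathcal O(\cdot)$ hides a dependence on $L_\pi$. If it hides a dependence on $L_\pi$ and $H$, the printed and corrected statements are equivalent.
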